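\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\FK}{\mathcal{F}_K}
\newcommand{\bfR}{\mathbf{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\dsw}{d_{SW_2}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Sliced Wasserstein alignment of images with optimal discretization error in linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Aligning images in sliced Wasserstein distance requires estimating that distance from pixels. For Lipschitz images on an $L\times L$ grid, Shi, Singer and Verbeke gave an $\bigO(L^2\log L)$ algorithm whose error in the squared distance is $\bigO(L^{-1/2})$, or $\bigO(L^{-1})$ under a density floor. We give an algorithm that needs no floor, takes $\bigO(L^2)$ operations, and has error $\bigO(L^{-2})$ at all rotations simultaneously. It rests on the fact that $n$ equispaced projection angles cause an error of $\bigO(n^{-3})$, where the earlier bound was $\bigO(n^{-1})$. We prove that both rates and the running time are optimal.
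\end{abstract}

\section{Introduction}

Rotational alignment is a basic step in comparing images. In fields such as cryogenic electron microscopy (cryo-EM), it is repeated for very many pairs of images that do not match exactly. Transport distances suit this task because they respond mildly to deformations. The sliced Wasserstein distance~\cite{rabin,bonneel} is also cheap to evaluate, since it only compares quantile functions of 1-D projections.

Shi, Singer and Verbeke~\cite{ssv} used a non-uniform fast Fourier transform (NUFFT) to evaluate this distance over a grid of rotations in $\bigO(L^2\log L)$ operations. Their main theorem~\cite[Theorem 2.1]{ssv} concerns Lipschitz densities $f,g$ with $L\times L$ matrices of cell averages $F,G$. With $n$ projection angles and NUFFT precision $\epsilon$, their estimate $\hat d_{SW_2}$ satisfies
\begin{equation}\label{eq:old}
\bigl|\dsw^2(f,g)-\hat d_{SW_2}^2(F,G)\bigr|\le C'\Bigl(\frac1n+\frac1{\sqrt L}+\sqrt\epsilon\Bigr),
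\end{equation}
where $C'$ depends on the Lipschitz constant. If the projections are bounded below on their supports, the rate becomes $1/n+1/L+\epsilon$. However, the projections of a compactly supported Lipschitz density decay continuously to zero, so \eqref{eq:old} is the bound that applies to such images.

In this work, we determine the best accuracy that can be obtained from the pixels of Lipschitz images. It is of order $L^{-2}$, and it can be reached in time linear in the number of pixels, with only about $L^{2/3}$ projection angles. We fix notation in Section~\ref{sec:setup} and review earlier work in Section~\ref{sec:related}. The algorithm is described in Section~\ref{sec:algorithm} and the main theorem is stated in Section~\ref{sec:computation}. Section~\ref{sec:theory} contains the smoothness result behind the theorem and the matching lower bounds. Section~\ref{sec:discussion} discusses limitations. The proofs are in the Appendix.

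\subsection{Problem setup}\label{sec:setup}

Let $\FK$ be the set of probability densities on $\R^2$ that are $K$-Lipschitz and vanish outside the open unit disk $\D$. On $\D$ such a density is at most $K(1-|x|)$, so $K\ge3/\pi$. We observe $f,g\in\FK$ through the matrices $F,G$ of their averages over the $L^2$ pixels of side $h=2/L$ that tile $[-1,1]^2$, with $L\ge2$. We write $f_L$ for the piecewise constant function with values $F$, extended by zero.

Put $e_\theta=(\cos\theta,\sin\theta)$ and $e_\theta^\perp=(-\sin\theta,\cos\theta)$. The projection, or slice, of $f$ at angle $\theta$ and its quantile function are
\[
P_\theta f(t)=\int f(te_\theta+ye_\theta^\perp)\,dy,\qquad
Q_f(\theta,z)=\min\Bigl\{t\in[-1,1]:\int_{-1}^tP_\theta f\ge z\Bigr\}.
\]
The squared 2-Wasserstein distance between two slices is
\[
H(\theta,\phi)=\int_0^1|Q_f(\theta,z)-Q_g(\phi,z)|^2\,dz .
\]
If $\bfR_\alpha g$ denotes $g$ rotated by $\alpha$, then $P_\theta\bfR_\alpha g=P_{\theta-\alpha}g$. We want to approximate, and then minimize, the function
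\begin{equation}\label{eq:D}
D(\alpha):=\dsw^2(f,\bfR_\alpha g)=\frac1{2\pi}\int_0^{2\pi}H(\theta,\theta-\alpha)\,d\theta .
\end{equation}
The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Operation counts refer to exact real arithmetic, with unit cost for comparisons, integer parts, square roots and trigonometric functions.

\subsection{Related works}\label{sec:related}

The closest work is~\cite{ssv}, from which we take the problem, the image model and the splitting of the error into angular and spatial parts. Mickelin, Shi, Singer and Verbeke~\cite{mickelin} extended that algorithm to 3-D volumes, and Leeb~\cite{leeb} analyzed a similar discretization of sliced Cram\'er metrics. Beinert, Bresch and Quellmalz~\cite{beinert} compute projections from exact intersections with voxels, and we likewise integrate exactly over cells.

The angular rate $1/n$ in~\cite{ssv} and in the survey~\cite{sisouk} comes from the Lipschitz continuity of $\theta\mapsto H(\theta,\theta)$. For atomic measures this function can have corners~\cite{sisouk}. Douzal, Dieuleveut and Scornet~\cite{douzal} recently showed that it inherits Sobolev regularity from the densities, with a gain of half a derivative in the plane. They assume densities in $H^s$, $s>3/2$, that are positive inside a ball and coincide near its boundary. For the quadratic cost and Lipschitz densities we obtain a gain of two derivatives, with no positivity or boundary condition. Our starting identity is a form of Dupin's classical formula for the curvature of the curve of buoyancy of a floating body; see~\cite{ryabogin}, and~\cite{hsw} for bodies with a density.

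Akbari, Liu, Hamm and Kolouri~\cite{akbari} compress each slice to $m$ adaptively chosen atoms, and point out that fixed quantile grids handle gaps in the support poorly. They obtain error $\bigO(m^{-2})$ in the squared distance when the quantile functions are Lipschitz and the atoms have mass $\bigO(1/m)$. Our Lemma~\ref{lem:stab} uses the same integration by parts as their error identity. We reach $\bigO(m^{-3})$ with piecewise affine quantile functions, and we allow the true quantile functions to jump.

\section{This work}

The analysis in~\cite{ssv} bounds the $W_2$ error of each computed slice, and this is where the density floor or the square root enters. The squared distance is stable in a much weaker sense: it is enough to know the \emph{second antiderivative} of each slice. For an integrable, compactly supported function $u$ and for $f\in\FK$, define
\[
A_u(\theta,t)=\int_{\R^2}(t-x\cdot e_\theta)_+\,u(x)\,dx,\qquad B_f(\theta,z)=\int_0^zQ_f(\theta,s)\,ds .
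\]
Then $\partial_t^2A_f=P_\theta f$, and we have the well-known duality~\cite{ogryczak}
\begin{equation}\label{eq:dual}
B_f(\theta,z)=\max_{|t|\le1}\bigl(zt-A_f(\theta,t)\bigr),\qquad 0\le z\le1 .
\end{equation}
Indeed, $A_f(\theta,t)=\int_0^1(t-Q_f(\theta,s))_+\,ds\ge zt-B_f(\theta,z)$, with equality at $t=Q_f(\theta,z)$.

The function $A_f$ is linear in $f$ and can be computed to third order on a coarse grid. The maximum in \eqref{eq:dual} does not increase uniform errors. It also returns a convex function, whose derivative is a valid quantile function, even if the computed slices take negative values.

\subsection{Contributions of our work}
\begin{itemize}
\item We compute $D$ with uniform error $\bigO(KL^{-2})$ in $\bigO(L^2)$ operations (Theorem~\ref{thm:main}). Once each image has been preprocessed, a pair costs only $\bigO(L^{5/3}\log^{3/2}L)$ operations (Proposition~\ref{prop:pairs}).
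\item We prove that $H$ has Lipschitz second derivatives, even for images with disconnected supports (Theorem~\ref{thm:smooth}). We also improve \eqref{eq:old} to $\bigO(n^{-3}+L^{-1}+\epsilon)$ for the estimator of~\cite{ssv} itself (Theorem~\ref{thm:nufft}).
\item We show that the rate $L^{-2}$, the rate $n^{-3}$ and the linear running time cannot be improved (Theorem~\ref{thm:lower}).
\end{itemize}

\subsection{Algorithm}\label{sec:algorithm}

The parameters are an integer $1\le m\le L$ and an even number $n$ of angles $\theta_k=2\pi k/n$, indexed modulo $n$. The first three steps are applied to each image separately.

\subsubsection*{Coarsening}
Let $b=\lceil L/m\rceil$. Pad $F$ with zeros to size $mb\times mb$, and divide it into $m^2$ blocks of $b\times b$ pixels. The blocks have side $\ell=bh\le4/m$. On each block, replace $f_L$ by its $L^2$ projection onto affine functions. Call the result $\tilde f$. It may take negative values.

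\subsubsection*{Integrated slices}
For each $k$, evaluate $A_{\tilde f}(\theta_k,t_j)$ at the nodes $t_j=-1+j/m$, $0\le j\le2m$. Let $\hat A_k$ be the function that takes these values and is quadratic on each interval $I_i=[t_{2i-2},t_{2i}]$, $1\le i\le m$.

\subsubsection*{Quantile functions}
Following \eqref{eq:dual}, set
\begin{equation}\label{eq:Bhat}
\hat B_{f,k}(z)=\max_{|t|\le1}\bigl(zt-\hat A_k(t)\bigr),\qquad \hat Q_{f,k}=\hat B_{f,k}'\quad\text{on }[0,1].
\end{equation}
The function $\hat Q_{f,k}$ is nondecreasing and takes values in $[-1,1]$.

\subsubsection*{Distance over rotations}
At the grid rotations, set
\begin{equation}\label{eq:Dhat}
\hat D(\theta_l)=\frac1n\sum_{k=0}^{n-1}\int_0^1|\hat Q_{f,k}(z)-\hat Q_{g,k-l}(z)|^2\,dz .
\end{equation}
Extend $\hat D$ to all angles by quadratic interpolation on each arc $[\theta_{2i-2},\theta_{2i}]$.

\subsection{Computation}\label{sec:computation}

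Coarsening requires three moments of each block, and so takes $\bigO(L^2)$ operations.

At a fixed angle, a block $\Omega$ projects onto an interval of length at most $\sqrt2\ell<6/m$, which contains at most six nodes. At each of these, the contribution of $\Omega$ to $A_{\tilde f}$ is the integral of a quadratic polynomial over a polygon with at most five sides. At nodes to the left of the interval the contribution is zero. At nodes to the right it is the affine function $t\int_\Omega\tilde f-\int_\Omega(x\cdot e_{\theta_k})\tilde f$. We record its two coefficients at the first such node, and take cumulative sums once all blocks are done. This costs $\bigO(m^2)$ operations per angle.

Conjugates of piecewise quadratic functions can be computed in linear time~\cite{lucet,gardiner}. For \eqref{eq:Bhat} the argument is short. We have $\hat B_{f,k}=\max_i\beta_i$, where $\beta_i(z)=\max_{t\in I_i}(zt-\hat A_k(t))$. Each $\beta_i$ consists of at most three explicit pieces of degree at most two, and its slopes lie in $I_i$. Hence $\beta_i-\max_{j<i}\beta_j$ is nondecreasing, and $\beta_i$ replaces the previous maximum on a final segment of $[0,1]$, possibly empty. We keep the pieces of the maximum on a stack. At step $i$ we pop the pieces that $\beta_i$ dominates, find the crossing in the top remaining piece by solving at most three quadratic equations, and push at most three pieces. Each piece is popped at most once. So $\hat Q_{f,k}$ is found in $\bigO(m)$ operations and has at most $3m$ affine pieces.

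Finally, each of the $n^2$ integrals in \eqref{eq:Dhat} is evaluated exactly in $\bigO(m)$ operations by merging two lists of breakpoints. We can now state our main result.

\begin{theorem}\label{thm:main}
Let $f,g\in\FK$. The algorithm computes $\hat D$ from $F$ and $G$ in $\bigO(L^2+nm^2+n^2m)$ operations, and
\[
\max_\alpha\bigl|\dsw^2(f,\bfR_\alpha g)-\hat D(\alpha)\bigr|\le CK\Bigl(\frac1{n^3}+\frac1{m^3}+\frac1{L^2}\Bigr).
\]
In particular, for $m=\lceil L^{2/3}\rceil$ and $n=2m$, it takes $\bigO(L^2)$ operations and its error is at most $CK/L^2$.
\end{theorem}

\noindent The error bound and the other results of this section are proved in Appendix~\ref{app:main}. Because the bound is uniform in $\alpha$, it also controls the rotation that the algorithm returns.

\begin{corollary}[Accuracy of the alignment]\label{cor:align}
Take $m=\lceil L^{2/3}\rceil$ and $n=2m$, and let $\hat\alpha$ minimize $\hat D$. Then $D(\hat\alpha)\le\min D+CKL^{-2}$. If $D$ has a unique minimizer $\alpha^*$ on the circle and $D''(\alpha^*)>0$, then for all sufficiently large $L$,
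\[
|\hat\alpha-\alpha^*|\le\frac{CK}{D''(\alpha^*)}\,L^{-4/3}.
\]
\end{corollary}

\subsubsection*{Fast computation over many pairs}
When many images are compared with each other, the cost per pair dominates. In~\cite{ssv} it is $\bigO(L^2\log L)$. By combining their FFT correlation with a sparse wavelet representation, we can make it sublinear in the number of pixels.

\begin{proposition}\label{prop:pairs}
Take $m=\lceil L^{2/3}\rceil$ and $n=2m$. After $\bigO(L^2)$ operations on each image separately, a function with the error bounds of Theorem~\ref{thm:main} and Corollary~\ref{cor:align} can be computed for any pair in $\bigO(L^{5/3}\log^{3/2}L)$ operations.
\end{proposition}

\subsubsection*{The NUFFT estimator}
We next return to the estimator of~\cite{ssv}, in the form analyzed in Appendix A of that paper. It starts from approximate slices on $[-1,1]$ at the angles $\theta_k$, where $n$ may now be odd. We take these slices to be real, and make them probability densities by normalizing their positive parts. Their distribution functions are interpolated linearly between $L+1$ equispaced nodes. The resulting quantile functions are sampled at $z_j=j/L$, $0\le j<L$, and $\hat d_{SW_2}^2(F,G)$ is the mean of the $nL$ squared differences.

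\begin{theorem}\label{thm:nufft}
Let $f,g\in\FK$, and suppose that every approximate slice has $L^1$ error at most $\eta<1$. Then
\[
\bigl|\dsw^2(f,g)-\hat d_{SW_2}^2(F,G)\bigr|\le\frac{40\pi^3K}{n^3}+\frac{32}L+16\eta .
\]
\end{theorem}

\paragraph{Remark.} For even $L$ and a NUFFT of relative $\ell^2$ precision $\epsilon$, \cite[Theorem A.5]{ssv} bounds the $L^2(-1,1)$ error of a slice by $4\sqrt{2/\pi}\,K/L+\epsilon\|P_\theta f_L\|_{L^2(-1,1)}$. Since $0\le f_L\le K$, we may take $\eta\le CK(L^{-1}+\epsilon)$. The right side of \eqref{eq:old} can therefore be replaced by $CK(n^{-3}+L^{-1}+\epsilon)$, with no density floor.

\section{Theory on the smoothness of the distance and the optimality of the rates}\label{sec:theory}

In this section, we first state the regularity that yields the angular rate, and then give the lower bounds.

\begin{theorem}[Smoothness in the projection angles]\label{thm:smooth}
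Let $f,g\in\FK$. Then $H$ is twice continuously differentiable, and each of its second-order partial derivatives is $40K$-Lipschitz in each variable.
\end{theorem}

\noindent The proof is in Appendix~\ref{app:smooth}. The quantile functions are much less regular than $H$, since they jump in $z$ wherever a slice has a gap. We show that $\partial_\theta Q_f$ is bounded, that $\partial_\theta^2Q_f$ is bounded in $L^1(dz)$, and that $\partial_\theta^3Q_f$ is the $z$-derivative of a bounded function. In every third derivative of $\int Q_fQ_g\,dz$, the two factors are then controlled in dual norms.

\begin{theorem}[Lower bounds]\label{thm:lower}
There are absolute constants $K_0,c>0$ such that the following hold whenever $K\ge K_0$ and $L,n\ge K$. In each part, the error is that of estimating $\dsw^2(f,g)$, in the worst case over $f,g\in\FK$.
\begin{enumerate}
\item[(a)] Every function of the matrices $F,G$ has error at least $cK/L^2$.
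\item[(b)] Every deterministic algorithm that reads at most $cL^2$ pixels has error at least $cK/L$.
\item[(c)] For any fixed angles $\vartheta_1,\dots,\vartheta_n$ and weights $w_k\ge0$ with sum one, the rule $\sum_kw_kH(\vartheta_k,\vartheta_k)$ has error at least $cK/n^3$.
\item[(d)] Fix $L$ levels $z_j\in[0,1]$ and weights $w_j\ge0$ such that the levels in $(0,1)$ have total weight at least $1/2$. Then $\frac1n\sum_{k,j}w_j|Q_f(\theta_k,z_j)-Q_g(\theta_k,z_j)|^2$ has error at least $c/L$.
\end{enumerate}
\end{theorem}

\noindent The proof is in Appendix~\ref{app:lower}.

\paragraph{Remark.} Parts (a) and (c) match Theorem~\ref{thm:main}, including the dependence on $K$. Part (d) explains why we changed the estimator: $L$ fixed quantile levels give only first-order accuracy, even when the quantiles are exact. Table~\ref{tab:rates} collects the bounds.

\begin{table}[ht]
\centering\small
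\caption{Order of the error in $\dsw^2$ for fixed $K$. The operation counts use $n\asymp L$ in the first three rows and $n\asymp m\asymp L^{2/3}$ in the fourth.}
\label{tab:rates}
\begin{tabular}{lcccc}
\hline
\textbf{Result}&\textbf{Angles}&\textbf{Pixels}&\textbf{NUFFT}&\textbf{Operations}\\
\hline
\cite{ssv}, no density floor&$n^{-1}$&$L^{-1/2}$&$\epsilon^{1/2}$&$L^2\log L$\\
\cite{ssv}, with a density floor&$n^{-1}$&$L^{-1}$&$\epsilon$&$L^2\log L$\\
Theorem~\ref{thm:nufft}, no density floor&$n^{-3}$&$L^{-1}$&$\epsilon$&$L^2\log L$\\
Theorem~\ref{thm:main}, no density floor&$n^{-3}$&$L^{-2}$&not used&$L^2$\\
Lower bounds, Theorem~\ref{thm:lower}&$n^{-3}$&$L^{-2}$&&$L^2$\\
\hline
\end{tabular}
\end{table}

\section{Discussion}\label{sec:discussion}

The pixels of two Lipschitz images determine their squared sliced 2-Wasserstein distance to order $K/L^2$, and no better. This accuracy is available at every rotation for a constant multiple of the cost of reading the images. The reason is that the angular and radial discretizations are of third order while the pixel error is of second order, so both can be much coarser than the pixel grid.

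Our results are theoretical. We have not implemented the algorithm, optimized its constants or analyzed rounding errors. We do not treat noisy pixels, which matter in cryo-EM, or the ramp-filtered distance of~\cite{ssv}. We also do not claim that the exponents in Corollary~\ref{cor:align} and Proposition~\ref{prop:pairs} are optimal.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

This appendix uses Theorem~\ref{thm:smooth}. The proof of that theorem in Appendix~\ref{app:smooth} relies only on Section~\ref{app:prelim}.

\subsection{Preliminaries and Notation}\label{app:prelim}

If $q:[a,a']\to[-1,1]$ is nondecreasing and $\Phi$ is Lipschitz, then
\begin{equation}\label{eq:ibp}
\Bigl|\int_a^{a'}\Phi'q\,dz\Bigr|\le4\|\Phi\|_\infty .
\end{equation}
This follows by integrating by parts: each boundary term is at most $\|\Phi\|_\infty$, and the measure $dq$ has mass at most $2$.

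If $\mu,\tilde\mu$ are probability densities on $[-1,1]$ with quantile functions $q,\tilde q$, then
\begin{equation}\label{eq:w1}
\|q-\tilde q\|_1\le\|\mu-\tilde\mu\|_1 .
\end{equation}
Indeed, the left side is the area between the two distribution functions, and these differ by at most $\frac12\|\mu-\tilde\mu\|_1$ on an interval of length $2$.

\begin{lemma}[Stability of the squared distance]\label{lem:stab}
For $i=1,2$, let $q_i,\tilde q_i:[0,1]\to[-1,1]$ be nondecreasing, and let $\Phi_i$ be any antiderivative of $q_i-\tilde q_i$. Then
\[
\Bigl|\|q_1-q_2\|_2^2-\|\tilde q_1-\tilde q_2\|_2^2\Bigr|\le\min\Bigl\{16\sum_i\|\Phi_i\|_\infty,\ 4\sum_i\|q_i-\tilde q_i\|_1\Bigr\}.
\]
\end{lemma}

\begin{proof}
The difference equals $\int_0^1(\Phi_1-\Phi_2)'(q_1+\tilde q_1-q_2-\tilde q_2)\,dz$. For the first bound, apply \eqref{eq:ibp} to each of the four monotone functions. For the second, bound the last factor by $4$.
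\end{proof}

\begin{lemma}[Quadratic interpolation]\label{lem:interp}
Let $u$ have a $\kappa$-Lipschitz second derivative on an interval of length $2s$. Let $p$ be a quadratic polynomial that is within $\delta$ of $u$ at the endpoints and the midpoint. Then $|p-u|+s|p'-u'|\le C(\delta+\kappa s^3)$ on the interval.
\end{lemma}

\begin{proof}
Let $p_0$ be the quadratic Taylor polynomial of $u$ at the midpoint. Then $|u-p_0|\le\kappa s^3/6$ and $|u'-p_0'|\le\kappa s^2/2$. At the three nodes, $|p-p_0|\le\delta+\kappa s^3/6$. The Lagrange formula for $p-p_0$ and its derivative gives the claim.
\end{proof}

\subsection{Decomposition of the Total Error}

Let $D_{\rm ang}(\theta_l)=\frac1n\sum_kH(\theta_k,\theta_{k-l})$. At the grid rotations the error is at most $\E_1+\E_2$, where
\[
\E_1=\max_l|D(\theta_l)-D_{\rm ang}(\theta_l)|,\qquad\E_2=\max_l|D_{\rm ang}(\theta_l)-\hat D(\theta_l)| .
\]

\subsection{Bounding the Angular Error}

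\begin{proposition}\label{prop:E1}
For every $n\ge1$, we have $\E_1\le40\pi^3K/n^3$.
\end{proposition}

\begin{proof}
Fix $l$ and put $u(\theta)=H(\theta,\theta-\theta_l)$. By Theorem~\ref{thm:smooth}, $u''=H_{\theta\theta}+2H_{\theta\phi}+H_{\phi\phi}$ is $320K$-Lipschitz. The function
\[
E(\theta)=\frac1n\sum_ku(\theta+\theta_k)-D(\theta_l)
\]
has period $2\pi/n$ and mean zero, and so do $E'$ and $E''$. Any Lipschitz function $v$ with these two properties satisfies
\[
|v(\theta)|=\frac n{2\pi}\Bigl|\int_{-\pi/n}^{\pi/n}\bigl(v(\theta)-v(\theta+s)\bigr)ds\Bigr|\le\frac\pi{2n}\operatorname{Lip}(v).
\]
Applying this three times gives $|E(0)|\le(\pi/2n)^3\cdot320K$.
\end{proof}

\subsection{Bounding the Spatial Error}

\begin{lemma}[Pixelization and coarsening]\label{lem:coarse}
For all $\theta$ and $t$,
\[
|A_f(\theta,t)-A_{\tilde f}(\theta,t)|\le\frac{16K}{L^2}+\frac{256K}{m^3}.
\]
\end{lemma}

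\begin{proof}
The function $\psi(x)=(t-x\cdot e_\theta)_+$ is $1$-Lipschitz. On each pixel, $f-f_L$ has mean zero and is at most $\sqrt2Kh$ in absolute value, while $\psi$ is within $h/\sqrt2$ of its value at the center. The pixels have total area $4$, so
\[
\Bigl|\int\psi\,(f-f_L)\Bigr|\le4Kh^2=16K/L^2 .
\]

Now let $\Omega$ be a block with center $x_\Omega$. On $\Omega$, the function $f_L-\tilde f$ is orthogonal to all affine functions. If the line $x\cdot e_\theta=t$ misses the interior of $\Omega$, then $\psi$ is affine there and $\int_\Omega\psi\,(f_L-\tilde f)=0$. Otherwise we use orthogonality to constants and the minimizing property of $\tilde f$:
\[
\Bigl|\int_\Omega\psi\,(f_L-\tilde f)\Bigr|\le\|\psi-\psi(x_\Omega)\|_{L^2(\Omega)}\|f_L-f(x_\Omega)\|_{L^2(\Omega)}\le\frac{\ell^2}{\sqrt2}\cdot\frac{K\ell^2}{\sqrt2}.
\]
A line meets the interiors of at most $2m$ blocks. Their total contribution is at most $Km\ell^4\le256K/m^3$.
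\end{proof}

\begin{proposition}\label{prop:E2}
We have $\E_2\le CK(m^{-3}+L^{-2})$.
\end{proposition}

\begin{proof}
The function $\partial_t^2A_f=P_\theta f$ is $2K$-Lipschitz in $t$. Lemmas~\ref{lem:interp} and~\ref{lem:coarse} therefore give $|\hat A_k-A_f(\theta_k,\cdot)|\le\delta$ on $[-1,1]$, with $\delta=CK(m^{-3}+L^{-2})$. Comparing \eqref{eq:dual} with \eqref{eq:Bhat}, we get $|\hat B_{f,k}-B_f(\theta_k,\cdot)|\le\delta$ on $[0,1]$. The same holds for $g$. By the first bound in Lemma~\ref{lem:stab}, each integral in \eqref{eq:Dhat} is within $32\delta$ of $H(\theta_k,\theta_{k-l})$.
\end{proof}

\subsection{Total Error Bound}

By \eqref{eq:D} and Theorem~\ref{thm:smooth}, $D''$ is $40K$-Lipschitz. Apply Lemma~\ref{lem:interp} on each arc $[\theta_{2i-2},\theta_{2i}]$, with $s=2\pi/n$ and $\delta=\E_1+\E_2$. Propositions~\ref{prop:E1} and~\ref{prop:E2} give, for every $\alpha$,
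\begin{equation}\label{eq:total}
|\hat D(\alpha)-D(\alpha)|+\frac1n|\hat D'(\alpha\pm)-D'(\alpha)|\le CK\Bigl(\frac1{n^3}+\frac1{m^3}+\frac1{L^2}\Bigr),
\end{equation}
where $\hat D'(\alpha\pm)$ is either one-sided derivative. The operations were counted in Section~\ref{sec:computation}. This proves Theorem~\ref{thm:main}. \hfill$\square$

\subsection{Proofs of the Remaining Results of Section~\ref{sec:computation}}

\begin{proof}[Proof of Corollary~\ref{cor:align}]
The first claim follows from $D(\hat\alpha)\le\min D+2\|\hat D-D\|_\infty$. Since $\hat D'(\hat\alpha-)\le0\le\hat D'(\hat\alpha+)$, the bound \eqref{eq:total} also gives $|D'(\hat\alpha)|\le CKL^{-4/3}$. If $\alpha^*$ is the unique minimizer, the first claim and compactness give $\hat\alpha\to\alpha^*$ as $L\to\infty$. For large $L$ we then have $D''\ge D''(\alpha^*)/2$ between the two angles, and so $|\hat\alpha-\alpha^*|\le2|D'(\hat\alpha)|/D''(\alpha^*)$.
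\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pairs}]
Let $J=\lceil2\log_2L\rceil$. Let $\Pi$ be the orthogonal projection of $L^2(0,1)$ onto the functions that are affine on each dyadic interval of length $2^{-J}$. The function $u=\hat Q_{f,k}-\hat Q_{g,k-l}$ has total variation at most $4$. Summing over these intervals $I$,
\[
0\le\|u\|_2^2-\|\Pi u\|_2^2=\|u-\Pi u\|_2^2\le2^{-J}\sum_I(\operatorname{osc}_Iu)^2\le16/L^2 .
\]
So \eqref{eq:total} remains true if $\Pi$ is applied to every quantile function in \eqref{eq:Dhat}.

We expand in Alpert's orthonormal basis~\cite{alpert} of the range of $\Pi$. It contains two affine functions on $[0,1]$. For each dyadic interval $I$ longer than $2^{-J}$, it also contains two functions that are supported on $I$, affine on each half of $I$, and orthogonal to all affine functions. The coefficients of $\hat Q_{f,k}$ for $I$ vanish unless $I$ has a breakpoint in its interior. Hence there are $\bigO(mJ)$ nonzero coefficients, and one pass over the pieces for each scale finds them in $\bigO(mJ)$ operations.

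Let $U_{\lambda k}$ be the coefficient of $\hat Q_{f,k}$ on the basis function $\lambda$, and define $V_{\lambda k}$ likewise for $g$. In preprocessing we compute the $\bigO(nmJ)$ nonzero entries of each matrix, sort them by row, and store the sum of their squares. This adds $\bigO(L^{4/3}\log^2L)$ operations.

For a pair, it remains to compute $\sum_\lambda\sum_kU_{\lambda k}V_{\lambda,k-l}$ for all $l$. We treat sparse and dense rows differently, as in Abrahamson's string matching algorithm~\cite{abrahamson}. Suppose row $\lambda$ has $a_\lambda$ nonzero entries in $U$ and $b_\lambda$ in $V$. We either multiply all pairs of nonzero entries or use the FFT, whichever is cheaper. Up to a constant, the total cost is
\[
nmJ+\sum_\lambda\min\{a_\lambda b_\lambda,\ n\log n\}\le nmJ+\sqrt{n\log n}\sum_\lambda\sqrt{a_\lambda b_\lambda}=\bigO\bigl(nmJ\sqrt{n\log n}\bigr),
\]
which is $\bigO(L^{5/3}\log^{3/2}L)$.
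\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nufft}]
Taking the positive part does not increase the $L^1$ error of a slice, and normalizing adds at most $\eta$. Interpolating the distribution function moves mass only within cells of length $2/L$. By \eqref{eq:w1}, each quantile function therefore has $L^1$ error at most $2\eta+2/L$. By the second bound in Lemma~\ref{lem:stab}, each squared distance changes by at most $16\eta+16/L$. As in~\cite{ssv}, the squared difference of two quantile functions has total variation at most $16$, so its Riemann sum has error at most $16/L$. Adding Proposition~\ref{prop:E1} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}

In Steps 1 and 2 we assume that $f,g\in\FK$ are $C^\infty$ on $\R^2$ and positive on $\D$. Step 3 removes this assumption.

\paragraph{Step 1: the motion of a quantile.}
Let $u(\theta,t,y)=f(te_\theta+ye_\theta^\perp)$, and let subscripts denote partial derivatives. Then $|u_t|\le K$ and $u_\theta=tu_y-yu_t$. For $|t|<1$, define the mass, the centroid and the moment of inertia of the line $x\cdot e_\theta=t$:
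\[
\rho=\int u\,dy>0,\qquad v=\frac1\rho\int yu\,dy,\qquad M=\int(y-v)^2u\,dy .
\]
All integrals in $y$ are over $[-1,1]$, and $u$ vanishes at the endpoints. We have $|v|\le1$ and
\begin{equation}\label{eq:center}
\int(y-v)u\,dy=0 .
\end{equation}
By the implicit function theorem, $Q=Q_f$ is smooth on $\R\times(0,1)$. Integrating the formula for $u_\theta$ in $y$ gives $\rho_\theta=-(\rho v)_t$. Differentiating $\int_{-1}^Q\rho\,dt=z$ in $\theta$ then gives
\begin{equation}\label{eq:Q1}
Q_\theta=v(\theta,Q),\qquad\text{so}\quad|Q_\theta|\le1 .
\end{equation}
Thus differentiation in $\theta$ at fixed $z$ acts on functions of $(\theta,t)$ as $\mathcal D=\partial_\theta+v\partial_t$. Note that $\mathcal Du=tu_y-(y-v)u_t$.

When we differentiate $M$, the terms in which the derivative falls on $v$ vanish by \eqref{eq:center}. Also $\int(y-v)^2u_y\,dy=-2\int(y-v)u\,dy=0$. Therefore
\begin{equation}\label{eq:M}
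M_t=\int(y-v)^2u_t\,dy,\qquad\mathcal DM=-\int(y-v)^3u_t\,dy .
\end{equation}
No derivative of $v$ appears in \eqref{eq:M}, which is why no lower bound on $\rho$ is needed. Since $|v|\le1$, we get $|M_t|\le8K/3$ and $|\mathcal DM|\le4K$. Applying $\mathcal D$ to \eqref{eq:center} gives
\[
\rho\,\mathcal Dv=t\int(y-v)u_y\,dy-\int(y-v)^2u_t\,dy=-t\rho-M_t .
\]
Put $N(\theta,z)=M(\theta,Q(\theta,z))$. Since $Q_z=1/\rho$, we have $N_z=M_t/\rho$ and $N_\theta=\mathcal DM$. We conclude that
\begin{equation}\label{eq:Q2}
Q_{\theta\theta}=-Q-N_z,\qquad\int_0^1|N_z|\,dz=\int_{-1}^1|M_t|\,dt\le\frac{16K}3,\qquad|N_\theta|\le4K .
\end{equation}
The first identity is the $z$-derivative of Dupin's formula mentioned in Section~\ref{sec:related}.

\paragraph{Step 2: the third derivatives of $H$.}
For $0<a<1/2$, the function $X_a(\theta,\phi)=\int_a^{1-a}Q(\theta,z)Q_g(\phi,z)\,dz$ is smooth. By \eqref{eq:Q1}, \eqref{eq:Q2}, and \eqref{eq:ibp} with $\Phi=N_\theta$,
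\[
|\partial_\theta^3X_a|=\Bigl|\int_a^{1-a}\bigl(Q_\theta+\partial_zN_\theta\bigr)Q_g\,dz\Bigr|\le1+16K .
\]
By \eqref{eq:Q2} and by \eqref{eq:Q1} for $g$,
\[
|\partial_\theta^2\partial_\phi X_a|=\Bigl|\int_a^{1-a}(Q+N_z)\,\partial_\phi Q_g\,dz\Bigr|\le1+\frac{16K}3 .
\]
Exchanging $f$ and $g$ bounds the other two third derivatives.

The second moment $S_f(\theta)=\int(x\cdot e_\theta)^2f\,dx$ satisfies $|S_f'''|\le4$. Hence all third derivatives of $S_f(\theta)+S_g(\phi)-2X_a(\theta,\phi)$ are bounded by $6+32K\le40K$, where we used $K\ge3/\pi$. As $a\to0$, these periodic functions converge uniformly to $H$. By the Arzel\`a--Ascoli theorem, a subsequence converges in $C^2$, and the Lipschitz bounds on the second derivatives pass to $H$.

\paragraph{Step 3: general densities.}
Let $f\in\FK$ and $0<s<1$. Convolve $(1-s)^{-2}f(x/(1-s))$ with a smooth probability density supported in the disk of radius $s$. Mix the result, with weights $1-s$ and $s$, with a fixed smooth density that is positive exactly on $\D$. The densities so obtained satisfy the assumption of Steps 1 and 2. They converge to $f$ in $L^1$ as $s\to0$, and their Lipschitz constants are at most $K+o(1)$. Do the same for $g$. By \eqref{eq:w1} and Lemma~\ref{lem:stab}, the corresponding functions $H$ converge uniformly. The compactness argument of Step 2 completes the proof. \hfill$\square$

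\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Fix a smooth radial density $f_0$, compactly supported in $\D$, with $f_0\ge c_0>0$ on $\{|x|\le1/2\}$. Fix a smooth radial density $g_0$ that is positive exactly on $\{|x|<1/4\}$, and let $g_\pm$ be its translates centered at $(\pm1/2,0)$. We take $K_0$ to be a large constant, at least twice the Lipschitz constants of $f_0$ and $g_0$.

\subsection{Proof for the pixel error and the running time}

We have $Q_{g_\pm}(\theta,z)=q(z)\pm\frac12\cos\theta$ for $z\in(0,1)$, where $\int_0^1q=0$. For any $f\in\FK$, expanding the squares gives
\begin{equation}\label{eq:mean}
\dsw^2(f,g_-)-\dsw^2(f,g_+)=\frac1{2\pi}\int_0^{2\pi}2\cos\theta\int(x\cdot e_\theta)f\,dx\,d\theta=\int x_1f\,dx .
\end{equation}
Suppose that an estimator gives the same output on $(f_1,g_\pm)$ as on $(f_0,g_\pm)$, for both signs. By \eqref{eq:mean}, its error on one of these four pairs is at least $\frac14|\int x_1(f_1-f_0)|$. We take
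\[
f_1(x)=f_0(x)+Kh\sum_\Delta s_\Delta\,\zeta\bigl((x-x_\Delta)/h\bigr),\qquad s_\Delta\in\{-1,0,1\}.
\]
Here $\Delta$ runs over the pixels contained in $\{|x|\le1/2\}$, and $x_\Delta$ is the center of $\Delta$. The function $\zeta$ is fixed, smooth and supported in $(-\frac12,\frac12)^2$, with $|\nabla\zeta|\le1/2$ and $|\zeta|\le c_0/2$. Since $Kh\le2$, we have $f_1\in\FK$ whenever $\int f_1=1$.

For (a), choose $\zeta$ with $\int\zeta=0$ and $\int x_1\zeta>0$, and take every $s_\Delta=1$. Then $f_1$ and $f_0$ have the same cell averages. Each of at least $cL^2$ pixels adds $Kh^4\int x_1\zeta$ to the first moment, for a total of at least $cK/L^2$.

For (b), each of the two regions $\{|x|\le1/2,\ \pm x_1\ge1/4\}$ contains at least $3c_1L^2$ pixels, for an absolute $c_1>0$. Run an algorithm that reads at most $c_1L^2$ pixels on $(f_0,g_+)$ and on $(f_0,g_-)$. In each region, choose $\lceil c_1L^2\rceil$ pixels of $F$ that neither run reads. Put $s_\Delta=1$ on those to the right, $s_\Delta=-1$ on those to the left, and $s_\Delta=0$ elsewhere. Choose $\zeta\ge0$ with $\int\zeta>0$. Both outputs are unchanged when $f_1$ replaces $f_0$, while the first moment grows by at least $\frac12c_1L^2Kh^3\int\zeta\ge cK/L$. \hfill$\square$

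\subsection{Proof for the angular error}

\paragraph{Step 1: averaging over rotations.}
Let $g=(g_++g_-)/2$ and $\bar Q(z)=\frac1{2\pi}\int_0^{2\pi}Q_g(\phi,z)\,d\phi$. The measure $\sigma=d\bar Q$ on $(0,1)$ is nonnegative and has mass at most $2$. When $|\cos\phi|>1/2$, the function $Q_g(\phi,\cdot)$ jumps at $z=1/2$. Hence $\sigma_0:=\sigma(\{1/2\})>0$.

For an even density $f$ we have $B_f(\theta,0)=B_f(\theta,1)=0$. Integration by parts gives
\begin{equation}\label{eq:Hbar}
\bar H_f(\theta):=\frac1{2\pi}\int_0^{2\pi}H(\theta,\phi)\,d\phi=S_f(\theta)+\frac1{2\pi}\int_0^{2\pi}S_g\,d\phi+2\int B_f(\theta,z)\,d\sigma(z),
\end{equation}
with $S_f$ as in Appendix~\ref{app:smooth}. The signed error of the rule on the pair $(f,\bfR_\alpha g)$, averaged over $\alpha$, equals
\begin{equation}\label{eq:avgerr}
\frac1{2\pi}\int_0^{2\pi}\bar H_f\,d\theta-\sum_kw_k\bar H_f(\vartheta_k).
\end{equation}
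It suffices to find an even $f\in\FK$ for which \eqref{eq:avgerr} is at least $cK/n^3$.

\paragraph{Step 2: a perturbation at the nodes.}
Let $\delta\in(0,1)$, to be fixed below. Take the indicator of the set of points within $\delta/n$ of $\{\vartheta_1,\dots,\vartheta_n\}+\pi\mathbb Z$, and convolve it with a standard mollifier supported in $[-\delta/n,\delta/n]$. The result $T$ is $\pi$-periodic and satisfies
\[
0\le T\le1,\qquad T(\vartheta_k)=1,\qquad\int_0^{2\pi}T\le4\delta,\qquad|T^{(j)}|\le C(n/\delta)^j\quad(j\le3).
\]
Fix $\chi\in C_c^\infty(1/4,1/2)$ with $\int r\chi\,dr=\int r^3\chi\,dr=0$ and $\int r^2\chi\,dr=1$. For $r\ge0$ define
\[
u(re_\varphi^\perp)=\chi(r)\,(T+T'')(\varphi),\qquad f=f_0+\tau u,\qquad\tau=c_2K(\delta/n)^3 .
\]
The function $u$ is even, and its integral and second moments vanish. Moreover $\tau|\nabla u|\le Cc_2K$ and $\tau|u|\le Cc_2K/n\le Cc_2$. For a small absolute $c_2$, we therefore have $f\in\FK$, $f\le2f_0$ and $S_f=S_{f_0}$.

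\paragraph{Step 3: the integrated slices of $u$.}
We claim that
\begin{equation}\label{eq:Au}
A_u(\theta,0)=2T(\theta),\qquad|A_u(\theta,t)|\le C\min\{1,\delta/|t|\}\quad(0<|t|\le1).
\end{equation}
Put $\Gamma_t(s)=\int(t-rs)_+\chi(r)r\,dr$ and $\Lambda_t(\psi)=\Gamma_t(\sin\psi)$. Since $e_\varphi^\perp\cdot e_\theta=\sin(\theta-\varphi)$, polar coordinates give
\[
A_u(\cdot,t)=\Lambda_t*(T+T'')=(\Lambda_t+\Lambda_t'')*T ,
\]
with convolution on $\R/2\pi\mathbb Z$ and derivatives in the sense of distributions.

For $t=0$ we have $\Lambda_0(\psi)=(-\sin\psi)_+$. So $\Lambda_0+\Lambda_0''$ is the sum of unit point masses at $0$ and $\pi$, which gives the first claim.

For $|t|\le1$ and $0\le r\le1$, the function $\psi\mapsto(t-r\sin\psi)_+$ is bounded by $2$, and its derivative has total variation at most $C$. So the measure $\Lambda_t+\Lambda_t''$ has total variation at most $C$, and $|A_u|\le C$.

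For $t\ne0$, the function $\Gamma_t$ is affine near $s=0$, and elsewhere $\Gamma_t''(s)=(t/s)^4\chi(t/s)/|t|$. Also $|\Gamma_t|+|\Gamma_t'|\le C$ on $[-1,1]$. So $|\Lambda_t+\Lambda_t''|\le C/|t|$ pointwise, and $|A_u|\le C\delta/|t|$. This proves \eqref{eq:Au}.

\paragraph{Step 4: conclusion.}
The slices of $f$ and $f_0$ are even and bounded by $C$. Hence $|Q_f(\theta,z)|$ and $|Q_{f_0}(\theta,z)|$ are at least $c|z-1/2|$. The maxima in \eqref{eq:dual} are attained at these quantiles. For $z\ne1/2$, \eqref{eq:Au} therefore gives
\[
|B_f-B_{f_0}|(\theta,z)\le\tau\max\bigl\{|A_u(\theta,Q_f)|,|A_u(\theta,Q_{f_0})|\bigr\}\le C\tau\min\Bigl\{1,\frac\delta{|z-1/2|}\Bigr\}.
\]
For $z=1/2$, both maxima are attained at the median $t=0$, so $(B_f-B_{f_0})(\theta,1/2)=-2\tau T(\theta)$. Substituting in \eqref{eq:Hbar},
\[
|\bar H_f(\theta)-\bar H_{f_0}(\theta)+4\sigma_0\tau T(\theta)|\le\tau\,\omega(\delta),\qquad
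\omega(\delta):=C\int_{z\ne1/2}\min\Bigl\{1,\frac\delta{|z-1/2|}\Bigr\}d\sigma .
\]
The function $\bar H_{f_0}$ is constant because $f_0$ is radial. The mean of $T$ is at most $\delta$, and $T(\vartheta_k)=1$. So \eqref{eq:avgerr} is at least $\tau\bigl(4\sigma_0(1-\delta)-2\omega(\delta)\bigr)$. The function $\omega$ does not depend on $n$, $K$ or the rule, and $\omega(\delta)\to0$ as $\delta\to0$ by dominated convergence. A small absolute $\delta$ makes \eqref{eq:avgerr} at least $\sigma_0\tau=cK/n^3$. This proves (c). \hfill$\square$

\subsection{Proof for fixed quantile levels}

Some level $z_*\in(0,1)$ has weight at least $1/(2L)$. Take $f=pg_-+(1-p)g_+$ and $g=g_+$, and let $p\in(0,1)$ increase through $z_*$. The true squared distance is continuous in $p$. We show that the estimate jumps.

The interior of the convex hull of the support of $P_\theta f$ contains a gap only when $|\cos\theta|>1/2$. The gap is then unique and has length $\gamma=|\cos\theta|-1/2$. The sample $Q_f(\theta,z)$ is continuous in $p$ unless $z$ equals the mass to the left of this gap. In that case, as $p$ increases, the sample jumps from the end of the gap next to the support of $P_\theta g_+$ to the other end. Since $Q_g(\theta,z)$ lies in that support, the squared difference increases by at least $\gamma^2$. In particular, no term of the estimate jumps downward.

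For $|\theta|\le\pi/4$, the mass to the left of the gap is $p$, and $\gamma\ge1/5$. At least $n/8$ of the angles $\theta_k$ lie in this range modulo $2\pi$. At $p=z_*$ the estimate therefore jumps by at least $\frac18\cdot\frac1{2L}\cdot\frac1{25}$. Its worst-case error is at least half of this, which proves (d). \hfill$\square$

\end{document}
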